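# Globally Optimal Local Gaussian Modeling for Convolutive Mixtures with Any Fixed Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Gaussian model separates $J$ sources from $I$ channels by estimating their variances in each time-frequency bin by maximum likelihood. For stereo instantaneous mixtures, Vincent, Arberet and Gribonval found the global optimum among $O(J^3)$ candidates. We treat convolutive mixtures with any fixed number of channels, given the mixing parameters and a positive definite empirical covariance. With two channels, every local optimum is global and $O(J)$ closed-form candidates suffice, even with full-rank spatial covariances. With $I$ channels, an exact optimum can be computed in polynomial time. For rank-one spatial covariances, the log-likelihood can be maximized to within $\varepsilon$ in time $J^{O(I)}\min(J,1/\varepsilon)^{O(I^2)}$, up to a factor polynomial in the bit lengths of the data and of $\varepsilon$. Under the Exponential Time Hypothesis, both exponents have optimal order, already for instantaneous mixtures.

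## 1 Introduction

In underdetermined source separation, $J$ source signals must be recovered from $I<J$ mixture channels. Under the usual narrowband approximation, the short-time Fourier coefficients in each time-frequency bin satisfy $x=As$. The columns $a_j$ of the mixing matrix $A$ are real for instantaneous mixtures, and complex and frequency-dependent for convolutive ones. The local Gaussian model treats the sources near the bin as independent centered Gaussians with variances $v_j\ge0$, so that the mixture covariance is

$$R(v)=\sum_{j=1}^J v_jQ_j,\qquad Q_j=a_ja_j^H. \tag{1}$$

Reverberation can be modeled by spatial covariances $Q_j$ of higher rank [3]. Given the local empirical covariance $S$, the maximum likelihood (ML) variances minimize

$$F(v)=\operatorname{tr}\big(R(v)^{-1}S\big)+\log\det R(v)\quad\text{over } v\ge0, \tag{2}$$

with $F=+\infty$ when $R(v)$ is singular. The contribution of source $j$ is then estimated by the Wiener filter $v_jQ_jR(v)^{-1}x$.

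This criterion is not convex. Building on the statistically sparse decomposition principle (SSDP) [2], Vincent, Arberet and Gribonval [1] minimized it globally for $I=2$ and real $A$ by examining all pairs and triplets of sources. They left convolutive mixtures with $I\ge2$ channels as further work.

Later methods mostly rely on local iterations, such as expectation-maximization [3]. Recent algorithms for the same criterion with a known noise term are guaranteed to approach stationary points [4]. For linear covariance models without sign constraints, the problem behaves like a convex one for large samples [5], and homotopy methods compute the critical points numerically [6]. Such models have explicit solutions when the inverse covariance is also linearly structured [8,9], and the likelihood equations of generic $2\times2$ models are known to have degree one [6,7]. These results do not determine the cost of finding the active sources when $S$ is arbitrary.

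In this paper, we determine this cost for known $Q_j$, positive definite $S$ and fixed $I$.

- For $I=2$ and spatial covariances of any rank, every stationary point is a global minimum. After a precomputation that does not involve $S$, one is found in $O(J)$ operations per bin (Lemma 3 and Theorem 1).
- For any $I$ and any rank, an exact minimum is found in $J^{O(I^2)}$ operations (Theorem 2).
- For rank-one $Q_j$, accuracy $\varepsilon$ costs $J^{I+O(1)}\varepsilon^{-I^2}$, times a polynomial in the bit lengths (Theorem 3).
- Under the Exponential Time Hypothesis (ETH), the exponents $I$ and $I^2$ are optimal up to constant factors (Theorem 4). Unconditionally, there can be $J^{\Omega(I^2)}$ local minima (Theorem 5).

Section 2 reduces the number of supports to be examined. Section 3 treats stereo mixtures and Section 4 treats more channels. We prove the lower bounds in Section 5 and conclude in Section 6.

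## 2 Local Gaussian modeling with few active sources

Unless stated otherwise, $S\succ0$. The $Q_j$ are nonzero Hermitian positive semidefinite matrices with $\sum_jQ_j\succ0$. We write $F^*=\inf F$, and $d$ for the dimension of the real span of the $Q_j$. Thus $d\le I^2$, and $d\le I(I+1)/2$ for real $Q_j$.

*Operations* are real arithmetic operations and comparisons. *Time* is bit complexity for rational data with at most $b$ bits per entry. The number $I\ge2$ is fixed. Implied constants and the polynomials denoted by poly may depend on $I$, but implied constants in exponents are absolute.

We first remove the scale of $v$. We then show that one short list of supports serves for all $S$, and hence for all bins at a given frequency.

**Lemma 1.** *An upper bound on $F(v)$ confines $R(v)$ to a compact set of positive definite matrices that depends only on $S$ and on the bound. The sublevel sets of $F$ are compact, so $F^*$ is attained. If $R(v)\succ0$, the best multiple of $v$ is $v\operatorname{tr}(R(v)^{-1}S)/I$. At this multiple, and thus at every minimizer,*

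$$\operatorname{tr}(R^{-1}S)=I\quad\text{and}\quad F=I+\log\det R. \tag{3}$$

*Proof.* If $\lambda_i>0$ are the eigenvalues of $R^{-1}S$, then $F=\log\det S+\sum_i(\lambda_i-\log\lambda_i)$. This gives the first claim. The second follows because $\operatorname{tr}R=\sum_jv_j\operatorname{tr}Q_j$. The last follows by differentiating $F(tv)$ in $t$. ∎

**Lemma 2.** *In $O(J^d)$ operations, one can compute from the $Q_j$ a family $\mathcal T$ of $O(J^{\lfloor(d-1)/2\rfloor})$ nonempty index sets with the following properties. Each $T\in\mathcal T$ indexes linearly independent matrices $Q_j$. Every nonzero $R(v)$ with $v\ge0$ equals $R(v')$ for some $v'\ge0$ whose support belongs to $\mathcal T$.*

*Proof.* The case $d=1$ is trivial. Otherwise, identify the affine hull of the points $P_j=Q_j/\operatorname{tr}Q_j$ with $\mathbb R^{d-1}$. As in [11], perturb them to

$$P_j(t)=P_j+t\,(j,j^2,\dots,j^{d-1}).$$

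The orientation determinant of any $d$ of these points is a polynomial in $t$ whose leading coefficient is a nonzero Vandermonde determinant. For small $t>0$, its sign is that of its lowest nonzero coefficient.

The convex hull of the $P_j(t)$ is therefore a simplicial polytope whose facets have fixed index sets for small $t>0$. We find them by testing each set of $d-1$ indexes against the other points. By the upper bound theorem [10], a polytope of dimension $d-1$ with at most $J$ vertices has $O(J^{\lfloor(d-1)/2\rfloor})$ facets.

Adding the index $1$ to each facet gives simplices that cover the perturbed hull. The same index sets cover the original hull. Indeed, any convex combination $\sum_j\lambda_jP_j(t)$ can be rewritten over one of these sets, and along some sequence $t\to0$ the set is constant and the weights converge.

Let $\mathcal T$ consist of the nonempty subsets of these sets that index linearly independent $Q_j$. Carathéodory's theorem for cones completes the proof. ∎

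In particular, some minimizer has at most $d$ nonzero variances. This bound is attained when $J=d$ and $S=\sum_jQ_j$. Since the matrices $aa^H$ span all Hermitian matrices, complex mixing allows $I^2$ active sources per bin. The figure $I(I+1)/2$ anticipated in [1] is the one for real mixing.

## 3 Stereo convolutive mixtures

The argument of [1] uses the fact that three real mixing vectors with distinct directions yield a basis of the real symmetric $2\times2$ matrices. We use instead the linearity of the $2\times2$ adjugate, $\operatorname{adj}X=(\operatorname{tr}X)\,\mathrm{Id}-X$. This is an instance of the structure studied in [8,9], and here it also preserves the constraints $v\ge0$.

For Hermitian $2\times2$ matrices, define the symmetric bilinear form

$$\langle X,Y\rangle=\operatorname{tr}(Y\operatorname{adj}X)=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(XY).$$

It satisfies $\langle X,X\rangle=2\det X$. Put $\Gamma_{jk}=\langle Q_j,Q_k\rangle$ and $r_j=\langle Q_j,S\rangle>0$. We call $v\ge0$ *stationary* if $R(v)\succ0$ and $\partial F/\partial v_j\ge0$ for all $j$, with equality when $v_j>0$.

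**Lemma 3.** *Let $I=2$. Every stationary point is a global minimizer, and all minimizers have the same covariance $R(v)$. They are exactly the $v\ge0$ with $R(v)\succ0$ such that*

$$(\Gamma v)_j\le r_j\ \text{ for all } j,\quad\text{with equality when } v_j>0. \tag{4}$$

*Proof.* On the open set where $R(v)\succ0$, put $u=v/\det R(v)$. Then $\det R(u)=1/\det R(v)$, so $v=u/\det R(u)$. This change of variables is a smooth involution that preserves the sign of each entry. It therefore preserves feasibility and stationarity.

Since $R(v)^{-1}=\operatorname{adj}R(u)$, we have

$$F(v)=\langle R(u),S\rangle-\log\det R(u)=r^Tu-\log\det R(u). \tag{5}$$

This function is convex in $u$ and strictly convex in $R(u)$, which proves the first two claims. Its derivative in $u_j$ is $r_j-\langle Q_j,R(u)\rangle/\det R(u)=r_j-(\Gamma v)_j$, which gives (4). ∎

**Lemma 4.** *Let $I=2$. If a minimizer $v$ has support $T\in\mathcal T$, then the principal submatrix $\Gamma_T$ is invertible and $v_T=\Gamma_T^{-1}r_T$. Conversely, if $v\ge0$ vanishes outside some $T\in\mathcal T$ and $\Gamma_Tv_T=r_T$, then $F(v)=2+\log(r^Tv/2)$.*

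*Proof.* Suppose that $\Gamma_Tz=0$, and put $Z=\sum_{j\in T}z_jQ_j$ and $R=R(v)$. Then $\langle Z,R\rangle=\langle Z,Z\rangle=0$. The Hermitian matrix $R^{-1/2}ZR^{-1/2}$ thus has zero trace and zero determinant. Hence $Z=0$, and $z=0$ by linear independence. The formula for $v_T$ follows from (4).

For the converse, $r>0$ implies $v\ne0$. Hence $2\det R=v^T\Gamma v=r^Tv>0$ and $\operatorname{tr}(R^{-1}S)=r^Tv/\det R=2$. ∎

**Algorithm 1**

1. Once per frequency, compute $\mathcal T$, discard the sets with singular $\Gamma_T$, and store the remaining inverses $\Gamma_T^{-1}$.
2. In each bin, compute $r$ and the candidates $v_T=\Gamma_T^{-1}r_T$, completed with zeros.
3. Among the nonnegative candidates, return one that minimizes $r^Tv$.

**Theorem 1.** *For $I=2$ and real or complex $Q_j$ of any rank, Algorithm 1 returns a global minimizer of (2) with at most four nonzero entries, or three for real $Q_j$. After step 1, it uses $O(J)$ operations per bin.*

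*Proof.* By Lemmas 1 and 2, some minimizer has its support in $\mathcal T$. By Lemma 4, it is a candidate, and $r^Tv$ ranks the nonnegative candidates as $F$ does. Finally, $d\le4$ gives $|\mathcal T|=O(J)$. ∎

Theorem 1 extends to singular $S\succeq0$ whenever a minimizer exists. If all $r_j>0$, then (5) attains its minimum and the rest of the argument is unchanged. If some $r_j=0$, then (5) is unbounded below.

For rank-one covariances, $\Gamma_{jk}=|\det(a_j,a_k)|^2$. The candidates for pairs are then the SSDP variances. For a triplet $\{1,2,3\}$, we get

$$v_1=\frac{\Gamma_{12}r_3+\Gamma_{13}r_2-\Gamma_{23}r_1}{2\Gamma_{12}\Gamma_{13}}$$

and its permutations.

Several variance vectors may yield the optimal covariance. In [1], such ties are broken by an $\ell_p$ norm. That rule can be kept by using all linearly independent index sets in place of $\mathcal T$, but the cost is then no longer linear.

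## 4 Mixtures with more channels

For $I\ge3$, the adjugate is no longer linear, and linear covariance models can have several local optima [6]. By Lemma 2, however, the problem still splits into subproblems whose size does not depend on $J$.

We solve these with the following result of real algebraic geometry [12, Chapters 13 and 14]. Consider first-order formulas over the reals with boundedly many variables and polynomials, of bounded degree. One can decide such a formula, and compute an exact algebraic description of a point satisfying it, with a bounded number of operations on the coefficients. For rational coefficients, this takes polynomial time.

**Algorithm 2**

1. Once per frequency, compute $\mathcal T$ and keep the sets $T$ with $\sum_{j\in T}Q_j\succ0$.
2. For each such $T$, let $\mathcal V_T$ be the set of $v\ge0$ that vanish outside $T$ and satisfy $\operatorname{tr}(S\operatorname{adj}R(v))=I\det R(v)>0$.
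3. Scan the sets, replacing the current set $T$ by the next set $T'$ when
$$\exists v'\in\mathcal V_{T'}\ \ \forall v\in\mathcal V_T:\ \det R(v')\le\det R(v).$$
4. For the final $T$, return a point of $\mathcal V_T$ that minimizes $\det R$.

**Theorem 2.** *For fixed $I$ and $Q_j$ of any rank, Algorithm 2 returns an exact global minimizer. Step 1 takes $O(J^d)$ operations, and the other steps take $O(J^{\lfloor(d-1)/2\rfloor})$ operations per bin. For $0<\varepsilon\le1$, a rational $v\ge0$ with $F(v)\le F^*+\varepsilon$ can be found in time $J^d\operatorname{poly}(b,\log J,\log(1/\varepsilon))$.*

*Proof.* Apply Lemma 1 to the sources in $T$. It shows that $\det R$ attains its minimum on $\mathcal V_T$, and that a point attaining it minimizes $F$ among the vectors supported in $T$. By Lemma 2, the best $T$ gives a global minimizer.

Step 4 and each comparison in step 3 involve a formula of bounded size, which gives the cost. Finally, round the entries upward with relative error at most $\varepsilon/I$. This does not increase the trace term of $F$, and increases $\log\det R$ by at most $\varepsilon$. ∎

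The exponent of $J$ in Theorem 2 is quadratic in $I$. We now show that, at fixed accuracy, it suffices to guess $I$ of the up to $I^2$ active sources.

Assume that $Q_j=a_ja_j^H$. Call a set $B$ of $I$ indexes a *basis* if the submatrix $A_B$ is invertible. Let $\sigma_i$, $i\in B$, be the diagonal entries of $A_B^{-1}SA_B^{-H}$. For $v$ supported on $B$, we have $F(v)=\log|\det A_B|^2+\sum_i(\sigma_i/v_i+\log v_i)$. Its minimum is

$$F_B=I+\log|\det A_B|^2+\sum_{i\in B}\log\sigma_i. \tag{6}$$

The next proof uses the classical maximum-volume argument behind Auerbach bases and barycentric spanners [13].

**Lemma 5.** *For rank-one $Q_j$, there are a minimizer $v^*$ and a basis $B$ such that, with $R^*=R(v^*)$ and $R_B=\sum_{i\in B}v_i^*Q_i$,*

$$R_B\preceq R^*\preceq I^3R_B,\qquad I^{-4}\le v_i^*/\sigma_i\le I^{4I}\ \ (i\in B),\qquad F_B\le F^*+3I\log I.$$

*Proof.* Take $v^*$ with at most $I^2$ nonzero entries. Among the vectors $\sqrt{v_j^*}\,a_j$, choose a basis $B$ whose determinant has maximal modulus. By Cramer's rule, each of these vectors has coordinates of modulus at most one in this basis. Hence $v_j^*Q_j\preceq I\,R_B$, and summing over the support gives the first claim.

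Put $t_i=\sigma_i/v_i^*$. By (3),

$$\sum_it_i=\operatorname{tr}(R_B^{-1}S)\le I^3\operatorname{tr}\big((R^*)^{-1}S\big)=I^4.$$

Moreover, $F_B=I+\log\det R_B+\sum_i\log t_i$ and $F^*\ge I+\log\det R_B$. With the arithmetic-geometric mean inequality, this gives

$$0\le F_B-F^*\le\sum_i\log t_i\le3I\log I.$$

Thus $\prod_it_i\ge1$ and each $t_i\le I^4$, so each $t_i\ge I^{-4I}$. ∎

In the following algorithm, a Hermitian matrix is identified with its $I^2$ real coordinates: the diagonal entries and the real and imaginary parts of the entries above the diagonal.

**Algorithm 3**

1. Cover $[-4I^3,4I^3]^{I^2}$ by a grid of closed cubes of side $\varepsilon/(6I^2)$.
2. For each basis $B$ and each integer vector $k$ with $I^{-4}/4\le4^{k_i}/\sigma_i\le I^{4I}$ for all $i\in B$, form $M=\operatorname{Diag}(2^{-k_i})A_B^{-1}$.
3. For each such $M$ and each cube, use linear programming to find a $v\ge0$ with $MR(v)M^H$ in the cube, if there is one.
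4. Discard the vectors with singular $R(v)$, rescale the others as in Lemma 1, and return one that minimizes $\det R(v)$.

**Theorem 3.** *For fixed $I$, rank-one covariances $Q_j=a_ja_j^H$ and $0<\varepsilon\le1$, Algorithm 3 returns $v\ge0$ with $F(v)\le F^*+\varepsilon$ in time*

$$J^{I+O(1)}\,\varepsilon^{-I^2}\operatorname{poly}(b,\log(1/\varepsilon)).$$

*Proof.* We may round $\varepsilon$ down to a power of two. There are at most $J^I$ bases, boundedly many $k$ per basis, and $O(\varepsilon^{-I^2})$ cubes. Each linear program has rational coefficients and is solvable in polynomial time [14]. This gives the cost.

Take $v^*$ and $B$ from Lemma 5, and $k$ with $4^{k_i}\le v_i^*<4^{k_i+1}$. This choice is examined in step 2, and it satisfies

$$\mathrm{Id}\preceq MR^*M^H\preceq4I^3\,\mathrm{Id}.$$

Some cube therefore contains $MR^*M^H$, and its linear program returns a vector $v$. The operator norm of $M(R(v)-R^*)M^H$ is at most $2I$ times the side of the cube, that is, at most $\delta=\varepsilon/(3I)$. Hence $(1-\delta)R^*\preceq R(v)\preceq(1+\delta)R^*$, and by (3),

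$$F(v)\le\frac{I}{1-\delta}+\log\det R^*+I\delta\le F^*+3I\delta=F^*+\varepsilon.$$

By Lemma 1, the output of step 4 is at least as good. ∎

Using Algorithm 2 when $J\le1/\varepsilon$ and Algorithm 3 otherwise, we reach accuracy $\varepsilon$ for rank-one covariances in time

$$J^{O(I)}\min(J,1/\varepsilon)^{O(I^2)}\operatorname{poly}(b,\log(1/\varepsilon)). \tag{7}$$

## 5 Optimality of the exponents

We now show that, under ETH, neither exponent in (7) can be improved by more than a constant factor. All instances in this section have real $A$, real $S$ and rank-one $Q_j$.

The main difficulty is to encode on the order of $I^2$ independent discrete choices with only $I$ channels. We place all sources near the coordinate axes, so that $F$ is close to an indefinite quadratic function (Lemma 6). Its concave directions enforce the choices and its convex directions enforce linear equations between them (Lemma 7).

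Let $S$ be positive definite and block diagonal with unit diagonal, and put $E=\mathrm{Id}-S$. Consider columns

$$a_j=a_j^0+\theta u_j+\theta^2w_j,\qquad \|u_j\|\le U,\quad\|w_j\|\le U^2.$$

Here $a_j^0$ is a coordinate vector, called the *home* of source $j$. We assume that every coordinate vector is a home, and that $u_j$ vanishes on the block of $S$ containing the home of $j$.

Let $\Delta$ be the set of $\mu\ge0$ whose entries sum to one over each home. Define

$$\kappa_j=u_j^TEu_j+2(a_j^0)^TEw_j,\qquad H(\mu)=\sum_j\mu_j\big(a_j^0u_j^T+u_j(a_j^0)^T\big),$$

$$G(\mu)=\sum_j\mu_j\kappa_j+\operatorname{tr}\big(SH(\mu)^2\big)-\tfrac12\operatorname{tr}\big(H(\mu)^2\big). \tag{8}$$

**Lemma 6.** *There is an integer $C\ge1$, depending only on $S$, such that the following hold when $0<\theta U\le1/C$.*

*(a) For $\mu\in\Delta$, we have $F(\mu)\le I+\theta^2G(\mu)+C(\theta U)^3$.*

*(b) If $F(v)\le I+(\theta U)^2$, then $v$ has a positive sum over each home. Dividing by these sums gives $\mu\in\Delta$ with $F(v)\ge I+\theta^2G(\mu)-C(\theta U)^3$.*

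*Proof.* By rescaling $\theta$, $u_j$ and $w_j$, we may take $U=1$. Let $D$ be the diagonal matrix whose entries $D_i$ are the sums of $v$ over the homes.

In case (b), Lemma 1 confines $R(v)$ to a fixed compact set of positive definite matrices. Since $\|a_j\|\ge1/2$ for small $\theta$, the sum $\sum_jv_j$ is bounded. Therefore

$$R(v)=D+\theta H(v)+\theta^2K(v)+O(\theta^3),$$

where $K(v)=\sum_jv_j\big(u_ju_j^T+a_j^0w_j^T+w_j(a_j^0)^T\big)$. The matrices $H=H(v)$ and $K=K(v)$ are bounded, and all bounds are independent of $J$. For small $\theta$, the matrix $D$ also lies in a fixed compact set of positive definite matrices.

The gradient of $R\mapsto\operatorname{tr}(R^{-1}S)+\log\det R$ at $D$ is $E_D=D^{-1}-D^{-1}SD^{-1}$. It is block diagonal, whereas the diagonal blocks of $H$ vanish. Taylor's formula thus has no term of order $\theta$:

$$F(v)=\sum_i\big(D_i^{-1}+\log D_i\big)+\theta^2G_D(v)+O(\theta^3), \tag{9}$$

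$$G_D(v)=\operatorname{tr}(E_DK)+\operatorname{tr}(SD^{-1}HD^{-1}HD^{-1})-\tfrac12\operatorname{tr}\big((D^{-1}H)^2\big).$$

On the compact set in question, the sum in (9) is at least $I+c\|D-\mathrm{Id}\|^2$ for some $c>0$, and $G_D(v)$ is bounded. The hypothesis of (b) then gives $D=\mathrm{Id}+O(\theta)$. Hence $\|v-\mu\|_1=O(\theta)$ and $G_D(v)=G(\mu)+O(\theta)$, which proves (b).

For $v=\mu\in\Delta$, expansion (9) holds with $D=\mathrm{Id}$ and gives (a). ∎

We next describe the discrete problem to be encoded. Let $n\ge1$ and $W\ge2$ be integers, and let $p,p',q$ range over $\{1,\dots,n\}$. A *table* gives each cell $(p,q)$ a list of labels $\ell=1,\dots,N_{pq}$, with $1\le N_{pq}\le W$. It also gives integers $c_{pq\ell}(p')$ of absolute value at most $W$. For weights $\nu=(\nu_{pq\ell})$, put

$$Y_{pp'}=\sum_{q,\ell}\nu_{pq\ell}\,c_{pq\ell}(p'),\qquad Z_{pp}=Y_{pp},\qquad Z_{pp'}=Y_{pp'}+Y_{p'p}\quad(p<p').$$

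A *selection* is a $0/1$ vector $\nu$ with exactly one nonzero entry per cell. It is *valid* if $Z_{pp'}=0$ for all $p\le p'$.

**Lemma 7.** *Fix $n$ and $I\ge5n+1$. From a table, one can construct in time $W\operatorname{poly}(\log W)$ a real instance of (2) and a number $\varepsilon>0$, with*

$$J\le n^2(W+2)+I,\qquad b=O(\log W),\qquad1/\varepsilon=O(W^{21}).$$

*On the sublevel set $\mathcal L=\{v\ge0:F(v)\le I+7\varepsilon\}$, there is a continuous map $v\mapsto\nu(v)$ with two properties.*

*(a) Every valid selection equals $\nu(v)$ for some $v$ with $F(v)\le I+\varepsilon$.*

*(b) For every $v\in\mathcal L$, the vector $\nu(v)$ is at $\ell_1$ distance less than $1/2$ from a valid selection.*

*Proof.* **Construction.** Take $2n$ pairs of coordinate vectors, denoted $(e_p,e_p')$ and $(h_q,h_q')$. On each pair, let $S$ have the block

$$\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad\rho=7/8.$$

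All other blocks of $S$ are scalars equal to one. Among the remaining coordinate vectors, choose $z_0,\dots,z_n$. Put $f_{pp}=z_0$ and $f_{pp'}=e_{p'}$ for $p'\ne p$. Set $\Lambda=8n^3W^3$ and $\tau=1/(32W)$. The sources are as follows.

- Home $e_p$ has one source for each $(q,\ell)$, with $\kappa=2n\ell^2$ and
$$u=n\ell\,(h_q-h_q')+\Lambda\Big(nz_q-\sum_{i=1}^nz_i\Big)+n\sum_{p'}c_{pq\ell}(p')f_{pp'}.$$
- Home $h_q$ has two sources for each $p$, with $\kappa=0$ and $u=\pm3nW(e_p-e_p')$.
- Every other home has one source, with $u=w=0$.

In the first two cases, we obtain the stated $\kappa$ by taking $w$ equal to $(u^TEu-\kappa)/(2\rho)$ times $e_p'$ or $h_q'$, respectively.

The hypotheses of Lemma 6 hold with an integer $U=O(W^3)$. Choose

$$\theta=\frac{\tau}{4CU^3},\qquad\varepsilon=C(\theta U)^3=\frac{\theta^2\tau}{4}.$$

Then $\theta U\le1/C$ and $7\varepsilon\le(\theta U)^2$, and the size bounds of the lemma hold.

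**Computation of $G$.** For $\mu\in\Delta$, let $\nu_{pq\ell}$ be $n$ times the weight of source $(q,\ell)$ at home $e_p$. Put

$$m_{pq}=\sum_\ell\nu_{pq\ell},\qquad\xi_{pq}=\sum_\ell\nu_{pq\ell}\,\ell.$$

The $\mu$-weighted mean of $u$ over home $e_p$ is

$$\sum_q\xi_{pq}(h_q-h_q')+\Lambda\sum_q(m_{pq}-1)z_q+\sum_{p'}Y_{pp'}f_{pp'}.$$

Over home $h_q$, it is $\sum_p\eta_{pq}(e_p-e_p')$, where any values with $\sum_p|\eta_{pq}|\le3nW$ can be obtained.

Consider two distinct blocks $S_1,S_2$ of $S$, and the corresponding off-diagonal block $M$ of $H(\mu)$. Together with its transpose, $M$ contributes

$$\operatorname{tr}(M^TS_1M)+\operatorname{tr}(MS_2M^T)-\operatorname{tr}(MM^T)$$

to (8). If $M$ has a single nonzero entry, this is the square of that entry. Such blocks give the terms $\Lambda^2(m_{pq}-1)^2$ and $Z_{pp'}^2$.

The only other nonzero blocks join $(e_p,e_p')$ to $(h_q,h_q')$. Dropping the subscripts $pq$, they equal

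$$M=\begin{pmatrix}\xi+\eta&-\xi\\-\eta&0\end{pmatrix}$$

and contribute $\xi^2+\eta^2+(1-2\rho)(\xi+\eta)^2=\tfrac14(\eta-3\xi)^2-2\xi^2$. Consequently,

$$G=\sum_{p,q}\Big[2\Big(\sum_\ell\nu_{pq\ell}\ell^2-\xi_{pq}^2\Big)+\tfrac14(\eta_{pq}-3\xi_{pq})^2+\Lambda^2(m_{pq}-1)^2\Big]+\sum_{p\le p'}Z_{pp'}^2. \tag{10}$$

For $v\in\mathcal L$, define $\nu(v)$ through the vector $\mu$ of Lemma 6(b). This map is continuous.

**Proof of (a).** Given a valid selection, take $\eta_{pq}=3\xi_{pq}$, which is possible since $\xi_{pq}\le W$. Every term of (10) vanishes, so Lemma 6(a) gives $F(\mu)\le I+\varepsilon$.

**Proof of (b).** For $v\in\mathcal L$, Lemma 6(b) gives $G\le8\varepsilon/\theta^2=2\tau$. Put $V_{pq}=\sum_\ell\nu_{pq\ell}(\ell-\xi_{pq})^2$. In each cell,

$$\sum_\ell\nu_\ell\ell^2-\xi^2=V-(m-1)\xi^2,\qquad2|m-1|\xi^2\le\tfrac12\Lambda^2(m-1)^2+\frac{2\xi^4}{\Lambda^2}.$$

Since $0\le\xi_{pq}\le nW$, the terms $2\xi^4/\Lambda^2$ sum to at most $\tau$. Hence (10) yields

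$$\sum_{p,q}\big[2V_{pq}+\tfrac12\Lambda^2(m_{pq}-1)^2\big]+\sum_{p\le p'}Z_{pp'}^2\le3\tau.$$

In each cell, select a label nearest to $\xi_{pq}$. The other labels are at distance at least $1/2$ from $\xi_{pq}$, so their total weight is at most $4V_{pq}$. The $\ell_1$ distance from $\nu$ to this selection is therefore at most

$$\sum_{p,q}\big(8V_{pq}+|m_{pq}-1|\big)\le12\tau+\frac{n\sqrt{6\tau}}{\Lambda}\le13\tau<\frac12.$$

Each $Z_{pp'}$ is linear in $\nu$ with coefficients bounded by $W$. At the selection, it is thus an integer of absolute value at most $\sqrt{3\tau}+13W\tau<1$. The selection is therefore valid. ∎

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [15]: there is $s>0$ such that no deterministic algorithm decides 3-SAT with $m$ clauses in time $O(2^{sm})$.

Splitting a formula into groups and listing their assignments is a standard technique, used for instance in [16]. Part (ii) below adapts the reduction from $k$-SUM to sparse regression in [17]. A related obstruction to polynomial dependence on the accuracy is known for norm maximization over polytopes [18].

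**Theorem 4.** *Assume ETH. There are constants $c>0$ and $I_0$ such that the following holds for every fixed $I\ge I_0$, even for real $A$ and real $S\succ0$. No deterministic algorithm computes $F^*$*

*(i) to within a given $\varepsilon$ in time $(J/\varepsilon)^{cI^2}\operatorname{poly}(b,\log(1/\varepsilon))$, or*

*(ii) to within $1$ in time $J^{cI}\operatorname{poly}(b)$.*

*Proof.* Take a formula with $m$ nonempty clauses, none of which repeats a variable. Join consecutive occurrences of each variable by a *link*. There are at most $3m$ links, and each clause meets at most six. The formula is satisfiable exactly when the occurrences can be given $0/1$ values that satisfy each clause and agree along each link.

For a list of links, let $\delta_0,\delta_1,\ldots\in\{-1,0,1\}$ be the differences between the values at their two ends. The *checksum* $\sum_i2^i\delta_i$ vanishes exactly when all $\delta_i$ do, as one sees by considering the first nonzero term.

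**(i)** Let $n$ be the largest power of two with $5n+1\le I$. For large $m$, we can color the clauses with $n$ colors so that:

- each color has at most $2m/n$ clauses;
- each unordered pair of colors, equal or not, has at most $7m/n^2$ links.

Indeed, under four-wise independent uniform colors, these counts have means at most $m/n$ and $6m/n^2$. Their variances are $O(m)$, since each link shares a clause with at most ten others. Chebyshev's inequality and a union bound give a suitable coloring. We find one in polynomial time by searching the standard four-wise independent family of size $O(m^4)$, given by polynomials of degree at most three over a field of characteristic two.

Split the clauses of color $p$ into $n$ cells $(p,q)$ of at most $\lceil2m/n^2\rceil$ clauses each. The labels of a cell enumerate the assignments to its occurrences that satisfy its clauses. An empty cell has one label. Let $c_{pq\ell}(p')$ be the contribution of assignment $\ell$ to the checksum of the links with colors $\{p,p'\}$.

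This defines a table with $W=O(2^{7m/n^2})$. At a selection, the $Z_{pp'}$ are the checksums. A valid selection therefore exists exactly when the formula is satisfiable.

By Lemma 7, $F^*\le I+\varepsilon$ for a satisfiable formula, and $F^*>I+7\varepsilon$ otherwise. Also $J/\varepsilon=O(W^{22})$. An algorithm as in (i), with exponent $\alpha$ in place of $cI^2$, would thus decide the formula in time $2^{154(\alpha+1)m/n^2}\operatorname{poly}(m)$. ETH forces $\alpha+1\ge sn^2/154$. Since $n>(I-1)/10$, part (i) follows.

**(ii)** Put $k=I-1$ and split the clauses into $k$ groups of size at most $\lceil m/k\rceil$. Use a single checksum for all links. Let $X_i$ be the set of contributions to it from the satisfying assignments of group $i$. These integers have absolute value at most $W=2^{3m}$. The formula is satisfiable exactly when $\sum_ix_i=0$ for some $x_i\in X_i$.

Now let $e_1,\dots,e_I$ be the coordinate vectors. Take as columns of $A$ the vector $e_I$ and the vectors $e_i+xe_I$ for $i\le k$ and $x\in X_i$. Put

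$$y=e_1+\dots+e_k,\qquad S=yy^T+\delta\,\mathrm{Id},\qquad0<\delta\le1.$$

Every basis $B$ contains a column from each of the $k$ lists, so $1\le|\det A_B|\le2W$.

Suppose that the formula is unsatisfiable. Then $y$ is not a combination of $k$ columns, since such a combination must use one column from each list with coefficient one. Every entry of $A_B^{-1}y$ is thus nonzero, and has absolute value at least $1/(2W)$ by Cramer's rule. Hence $\sigma_i\ge(2W)^{-2}$ for every basis. By (6) and Lemma 5,

$$F^*\ge I-2I\log(2W)-3I\log I.$$

Suppose instead that $\sum_ix_i=0$. The corresponding $k$ columns and $e_I$ form a basis of determinant $\pm1$, with $\sigma_i=1+\delta$ for $i\le k$ and $\sigma_I=\delta(1+\sum_ix_i^2)$. Hence

$$F^*\le I+k\log2+\log(\delta IW^2).$$

A rational $\delta$ with $O(m)$ bits separates the two bounds by more than two. Since $J\le k\,7^{\lceil m/k\rceil}+1$, an algorithm running in time $J^\alpha\operatorname{poly}(b)$ would decide the formula in time $2^{3(\alpha+1)m/k}\operatorname{poly}(m)$. ETH forces $\alpha+1\ge sk/3$. ∎

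Thus, under ETH, any running time of the form $J^\alpha\min(J,1/\varepsilon)^\beta\operatorname{poly}(b,\log(1/\varepsilon))$ requires $\alpha=\Omega(I)$ and $\alpha+\beta=\Omega(I^2)$. This matches (7).

The same construction shows, with no complexity assumption, how strongly Lemma 3 fails with more channels.

**Theorem 5.** *Fix $I\ge6$ and put $n=\lfloor(I-1)/5\rfloor$. For arbitrarily large $J$, there are real $A$ and real $S\succ0$ for which $F$ has $\Omega(J^{n^2})$ local minimizers with pairwise distinct covariances.*

*Proof.* Apply Lemma 7 with all $N_{pq}=W$ and all $c_{pq\ell}(p')=0$, so that $J=\Theta(W)$. All $W^{n^2}$ selections are valid, and any two are at $\ell_1$ distance at least two. Assigning to each $v$ the selection nearest to $\nu(v)$ splits the compact set $\mathcal L$ into $W^{n^2}$ nonempty pieces, each open and closed in $\mathcal L$.

A minimizer of $F$ on a piece is a local minimizer over $v\ge0$, because $F$ is larger outside $\mathcal L$. Two points of $\mathcal L$ with the same covariance are joined by a segment in $\mathcal L$, so they lie in the same piece. ∎

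## 6 Conclusion

We have extended global ML variance estimation from stereo instantaneous mixtures to convolutive mixtures with known mixing parameters and any fixed number of channels. The stereo case has a closed-form solution with linear cost per bin, for spatial covariances of any rank. With more channels, an exact solution takes polynomial time. For rank-one covariances, the dependence (7) on the number of sources and on the accuracy is optimal under ETH, up to constant factors in the exponents.

These results concern the optimization of the likelihood, and we have not measured separation quality. Algorithm 1 can be implemented directly, whereas Algorithms 2 and 3 have constants that grow quickly with $I$. Practical global methods for three or four channels, and the exact constants in the exponents, remain to be found.

## References

1. Vincent, E., Arberet, S., Gribonval, R.: Underdetermined instantaneous audio source separation via local Gaussian modeling. Proc. ICA (2009)
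2. Xiao, M., Xie, S., Fu, Y.: A statistically sparse decomposition principle for underdetermined blind source separation. Proc. ISPACS (2005)
3. Duong, N.Q.K., Vincent, E., Gribonval, R.: Under-determined reverberant audio source separation using a full-rank spatial covariance model. IEEE Trans. Audio Speech Lang. Process. 18 (2010)
4. Ollila, E., Esfandiari, M., Palomar, D.P., Wang, X.: Efficient SCA algorithms for sparse Bayesian learning. arXiv:2610.34888 (2026)
5. Zwiernik, P., Uhler, C., Richards, D.: Maximum likelihood estimation for linear Gaussian covariance models. J. R. Stat. Soc. B 79 (2017)
6. Sturmfels, B., Timme, S., Zwiernik, P.: Estimating linear covariance models with numerical nonlinear algebra. Algebraic Statistics 11 (2020)
7. Coons, J.I., Marigliano, O., Ruddy, M.: Maximum likelihood degree of the two-dimensional linear Gaussian covariance model. Algebraic Statistics 11 (2020)
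8. Szatrowski, T.H.: Necessary and sufficient conditions for explicit solutions in the multivariate normal estimation problem for patterned means and covariances. Ann. Statist. 8 (1980)
9. Jensen, S.T.: Covariance hypotheses which are linear in both the covariance and the inverse covariance. Ann. Statist. 16 (1988)
10. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika 17 (1970)
11. Emiris, I.Z., Canny, J.F.: A general approach to removing degeneracies. SIAM J. Comput. 24 (1995)
12. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
13. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. System Sci. 74 (2008)
14. Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Math. Dokl. 20 (1979)
15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. 63 (2001)
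16. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. Proc. SODA (2010)
17. Har-Peled, S., Indyk, P., Mahabadi, S.: Approximate sparse linear regression. Proc. ICALP (2018)
18. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. 53 (2015)
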